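# Certified Errors in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the semidefinite relaxation for binary structured prediction returns a rank-one solution other than the ground truth. We treat all regular expanders of degree $\Omega(\log n)$ and all edge noise levels $p=p_n$. We show that a rank-one solution exists essentially when every signed degree exceeds $1/(1-2p)$ in absolute value, and we derive a Poisson law for its number of errors. The probability of a wrong rank-one solution is at most $4/27+o(1)$, and this constant is optimal. On complete graphs the optimal constant is $e^{-2}(1-e^{-2})^{e^2-1}\approx0.0534$. In contrast, some irregular expanders give a rank-one solution with $n^{1-\eta}$ errors with high probability.

## 1 Introduction

Structured prediction assigns labels to the nodes of a graph by maximizing a sum of node and edge scores. In a standard generative model, the scores are noisy observations of hidden binary labels. Globerson et al. (2015) and Foster et al. (2018) studied the Hamming error in this model, and Bello and Honorio (2019) studied exact recovery by a semidefinite program (SDP).

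Much is known about when the SDP returns the true labels. Abbe et al. (2014) gave sufficient conditions on regular graphs. Hajek et al. (2016) and Bandeira (2018) found sharp first-order thresholds on random graphs. Fei and Chen (2019) refined these thresholds and obtained optimal error exponents after rounding.

Ke and Honorio (2023) proposed to apply the Karush-Kuhn-Tucker (KKT) conditions to a *partially correct* labeling $\hat y$, so that the SDP returns $\hat y\hat y^\top$ with no rounding. We ask how likely this outcome can be, even at the most favorable noise level. The question matters for two reasons.

- In optimization, tightness without exact recovery is known as rank recovery (Bandeira et al., 2014). It holds over a wide noise range for angular synchronization (Bandeira et al., 2017; Zhong and Boumal, 2018) and for discrete multireference alignment (Zheng and Zhang, 2026). For binary labels, Bandeira et al. (2017) note that the two notions differ, and then analyze only the true labeling. Deciding tightness requires control of all $2^n$ candidate certificates.
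- In applications, a user can check the rank of the solution but not its accuracy. It is useful to know how many errors a rank-one solution can hide when the noise level is unknown.

The closest technical work is by Guo, Fang and Lu (2026), on block models with logarithmically many communities. They use a Schur complement and tree-shaped test vectors to find the degree margin needed to certify the planted matrix. A related reaction term appears in the cavity calculation of Javanmard et al. (2016). We use the same mechanism, together with ideas from the lower bounds of Montanari and Sen (2016) and Fan and Montanari (2017). To our knowledge, the probability of certifying a wrong labeling had not been determined, even on the complete graph.

**Summary of our contribution.** We characterize tightness on regular expanders at every noise level (Theorem 1). We deduce the law of the number of certified errors and the bound $4/27$ (Theorem 2). We then show that the constant is optimal and that regularity cannot be dropped (Section 5).

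## 2 Preliminaries

Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$.

### 2.1 Generative Model

Let $\mathcal G$ be a simple graph on $[n]$ with adjacency matrix $G$, and let $y^*\in\{\pm1\}^n$. On each edge we observe $A_{ij}=z_{ij}y_i^*y_j^*$, where the independent signs $z_{ij}=z_{ji}$ equal $-1$ with probability $p\in(0,1/2)$. All other entries of $A$ are zero. We also observe a copy $w$ of $y^*$ whose entries are flipped independently with probability $q<1/2$.

**Definition 1 (Regular Expander).** Fix $c\in(0,1)$. A $d$-regular graph is a *$c$-expander* if $d\ge c\log n$ and every set $S$ with $|S|\le n/2$ has edge boundary $|\partial S|\ge cd|S|$.

Except in Proposition 1, $\mathcal G$ is a $c$-expander and $p=p_n$ is arbitrary. Constants may depend on $c$.

### 2.2 Two-stage Inference Algorithm

The first stage solves
$$\text{maximize }\langle A,Y\rangle\quad\text{subject to } Y\succeq0,\ \operatorname{diag}(Y)=\mathbf 1.\tag{1}$$
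If the solution is $yy^\top$, the second stage chooses between $\pm y$ by correlation with $w$.

For $y\in\{\pm1\}^n$, define the signed degrees $v_i(y)=y_i(Ay)_i$ and the signed Laplacian $L(y)=\operatorname{Diag}(v(y))-A$. Then $L(y)y=0$. By the KKT conditions, $yy^\top$ solves (1) if and only if $L(y)\succeq0$. In that case we call $y$ *certified*. A certified labeling maximizes $y^\top Ay$ over $\{\pm1\}^n$. If $L(y)$ also has rank $n-1$, the solution of (1) is unique.

### 2.3 Problem of Certified Errors

The number of *errors* of $y$ is its Hamming distance to the nearer of $\pm y^*$. Let $\mathcal C_k$ be the event that some certified labeling has exactly $k$ errors, and let $\mathcal C_{\ge k}=\bigcup_{j\ge k}\mathcal C_j$.

**Problem 1.** What is $\mathbb P(\mathcal C_k)$, and how large can $\mathbb P(\mathcal C_{\ge1})$ be?

### 2.4 Useful Definitions

Write $v_i=v_i(y^*)$ and
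$$\theta=1-2p,\quad \tau=1/\theta,\quad s=\theta^2d,\quad \alpha=\operatorname{artanh}\theta,\quad \beta=\frac{(1-\theta^2)^{d/2}}{\sqrt s},\quad\Lambda=n\beta .$$
Note that $\theta d=\sqrt{sd}=s\tau$. Fix $p_0\in(0,1/4)$ with $2p_0^{1/4}\le e^{-2/c}$.

In proofs we conjugate by $\operatorname{Diag}(y^*)$, so that $y^*=\mathbf 1$. Up to sign, every labeling is $y=\mathbf 1-2\cdot\mathbf 1_S$, where the *error set* $S$ has size at most $n/2$.

Let $W=A-\theta G$, and let $a_i$ be column $i$ of $A$. Node $i$ is *balanced* if $\|Ga_i\|\le d^{5/4}$. For a set $T$, let $d_T(j)$ be the number of neighbors of $j$ in $T$, and let
$$z(\partial T)=\sum_{e\in\partial T}z_e=\mathbf 1_T^\top L(\mathbf 1)\mathbf 1_T .$$

Finally, $\xi$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$. We set $\mu(t)=2\Phi(t)-1$ and $u(t)=t\mu(t)+4\varphi(t)$.

## 3 Technical Lemmas

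The four lemmas below are proved in the appendix.

**Lemma 1 (Signed Degrees).**

(a) Signed degrees of nonadjacent nodes are independent. For adjacent nodes,
$$\mathbb P(v_i=x,v_j=x')=\mathbb P(v_i=x)\,\mathbb P(v_j=x')\Big(1+\frac{(x/d-\theta)(x'/d-\theta)}{1-\theta^2}\Big).$$

(b) Given $v_i=x$ with $|x|\le\sqrt d$, node $i$ is balanced with probability at least $1-2/\sqrt d$.

(c) Let $p\ge p_0$ and $s\to\infty$. Then $\alpha\asymp\theta$, $e^{-O(s)}\le\beta\le e^{-s/2}$, and $\mathbb P(v_i\le x)\le\beta e^{\alpha x}$ for all real $x$. For integers $x\equiv d\pmod 2$ with $|x|=O(\tau)$,
$$\mathbb P(v_i=x)\asymp\beta/\tau,\qquad \mathbb P(v_i\le x)\sim\frac{1+\theta}{\sqrt{2\pi}}\,\beta e^{\alpha x}.$$

(d) Suppose in addition that $\Lambda=O(1)$ and $0<t=O(\tau)$. Then $\#\{i:|v_i|<t\}$ and $\#\{i:v_i\le-t\}$ are jointly within total variation $o(1)$ of independent Poisson variables with the same means.

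**Lemma 2 (Signed Laplacian).** We have $\mathbb E\|W\|^2=O(d)$, and w.h.p.
$$\|W\|\le C\sqrt d,\qquad \max_i\sum_{j\sim i}|v_j-\theta d|\le Cd^{3/2}.\tag{2}$$
Let $\kappa=c^2/8$. If $s\to\infty$ and (2) holds, then uniformly over all $x$ with $x\perp\mathbf 1$ or $|\operatorname{supp}x|\le n/2$,
$$x^\top L(\mathbf 1)x\ge\sum_i\min(v_i,\kappa\theta d)\,x_i^2-o(\theta d)\|x\|^2.\tag{3}$$

The next two lemmas assume $\sqrt s\to r\in[0,\infty)$. They concern the normalized score $H(y)=y^\top Ay/(n\sqrt d)$.

**Lemma 3 (Best Score).** There is $t\ge0$ with $t=r\mu(t)$ such that $\max_yH(y)\le u(t)+o_{\mathbb P}(1)$.

**Lemma 4 (Certified Score).** Fix $\gamma\in(0,1)$ and a Lipschitz function $F:\mathbb R\to[-1,1]$. Uniformly over certified $y$, and with $F=F(\xi)$,
$$H(y)\ge r(\mathbb EF)^2+2\,\mathbb EF\;\mathbb E[\xi F]+\mathbb E[1-F^2]\,\frac{2\gamma-\gamma^2H(y)}{1-\gamma^2}-o_{\mathbb P}(1).$$

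## 4 Certified Errors through Semidefinite Programming

### 4.1 First Stage: Which Labelings Are Certified

We begin with a necessary condition for a certificate.

**Lemma 5 (Necessary Margin).** Let $s\to\infty$, assume (2), and let $y$ be certified with error set $S$. Suppose that node $i$ is balanced and
$$|(A\mathbf 1_S)_i|=o(\tau),\qquad\sum_{j\sim i}|(A\mathbf 1_S)_j|=o(\theta d^2).\tag{4}$$
Then $|v_i|\ge(1-o(1))\tau$.

*Proof.* The diagonal entries of $L(y)$ are nonnegative, so they equal $h_j=|v_j-2(A\mathbf 1_S)_j|$. Since $e_i^\top L(y)a_i=-d$, the Cauchy–Schwarz inequality for $L(y)$ gives
$$d^2\le h_i\Big(\sum_{j\sim i}h_j-a_i^\top Aa_i\Big).$$
By (2) and (4), the sum is at most $(1+o(1))\theta d^2$. Also $|a_i^\top Aa_i|\le\theta d^{7/4}+Cd^{3/2}=o(\theta d^2)$. Hence $h_i\ge(1-o(1))\tau$, while $h_i=|v_i|+o(\tau)$. ∎

Our main theorem says that this margin decides tightness.

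**Theorem 1.** Fix $\delta\in(0,1)$, and let $\hat y=\operatorname{sign}(Ay^*)$. For every sequence of $c$-expanders and noise levels, both of the following hold w.h.p.

(a) If $\min_i|v_i|\ge(1+\delta)\tau$, then $\hat y\hat y^\top$ is the unique solution of (1).

(b) If some labeling $y$ is certified, then $\min_i|v_i|\ge(1-\delta)\tau$ and $y=\pm\hat y$.

*Proof.* Passing to subsequences, we consider four cases.

- Case 0: $p\le p_0$.
- Case 1: $\sqrt s\to r<\infty$.
- Case 2: $p\ge p_0$, $s\to\infty$ and $\Lambda\to\infty$.
- Case 3: $p\ge p_0$, $s\to\infty$ and $\Lambda=O(1)$.

In Case 0, all $v_i\ge d/2$ except with probability at most $n2^dp_0^{d/4}\le1/n$. By (3), $L(\mathbf 1)$ is then positive definite on $\mathbf 1^\perp$, and both claims follow.

In the other cases, put
$$\ell=\min\{\sqrt d,\max(1,\tau/2)\}\le(1-2p_0)\tau,\qquad U=\{i:|v_i|\le\ell\}.$$
We have $\mathbb E|U|\asymp n$ in Case 1, by the central limit theorem, and $\mathbb E|U|\asymp\Lambda$ in Cases 2 and 3. Lemma 1(a) gives
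$$\operatorname{Var}|U|\le\mathbb E|U|+O\big(n(s+1)\mathbb P(1\in U)^2\big)=O(\mathbb E|U|).$$
In Cases 1 and 2, therefore, $|U|\sim\mathbb E|U|\to\infty$ w.h.p. Claim (a) is then vacuous, and it remains to show that no labeling is certified.

**Case 1.** We show that a certified labeling would score more than the maximum. Take $t$ from Lemma 3. Lemma 4 with $F=0$ and $\gamma\uparrow1$ shows that a certified $y$ has $H(y)\ge2-o_{\mathbb P}(1)$. We may thus assume $u(t)\ge2$. Since $u'=\mu-2t\varphi\ge0$ and $u(1.8)<2$, this means $t>1.8$.

Let $b=\Phi(-t)$ and $F(x)=\min\{1,\Phi(x)/b-1\}$. Then $\mathbb EF=1-2b=\mu(t)$ and $\mathbb E[1-F^2]=4b/3$. The function $J=\varphi\circ\Phi^{-1}$ satisfies $J''=-1/J$. It is at least $\varphi(t)x/b$ on $[0,b]$ and at least $\varphi(t)$ on $[b,2b]$. Gaussian integration by parts and the midpoint rule give
$$\mathbb E[\xi F]=\frac1b\int_0^{2b}J=2\varphi(t)-\frac1b\int_0^{2b}\frac{\min(x,2b-x)^2}{2J(x)}\,dx\ \ge\ 2\varphi(t)-\frac{5b^2}{12\varphi(t)}.$$

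Suppose that $\gamma+1/\gamma>u(t)$. By Lemma 3, the fraction in Lemma 4 is then at least $\gamma$ w.h.p. Using $r\mu(t)^2=t\mu(t)$, we find that every certified $y$ satisfies
$$H(y)\ge u(t)+\frac{4b}3\big(\gamma-g(t)\big)-o_{\mathbb P}(1),\qquad g(t)=6\varphi(t)+\frac{5\,\Phi(-t)}{8\,\varphi(t)}.$$
If $g(t)<1$ and $g(t)+1/g(t)>u(t)$, a choice of $\gamma$ slightly above $g(t)$ contradicts Lemma 3.

We check these two inequalities. The function $g$ decreases, and standard normal tables give the following bounds.

| $t$ | 1.8 | 1.9 | 2.0 | 2.2 | 2.5 |
|---|---|---|---|---|---|
| $u(t)\le$ | 1.99 | 2.06 | 2.13 | 2.281 | 2.54 |
| $g(t)\le$ | 0.76 | 0.67 | 0.59 | 0.46 | |
| $g(t)+1/g(t)\ge$ | 2.07 | 2.16 | 2.284 | 2.63 | |

Each entry in the last row exceeds the bound on $u$ in the next column. By monotonicity, this covers $[1.8,2.5]$. For $t\ge2.5$, the inequality $\Phi(-t)\le\varphi(t)/t$ gives
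$$g(t)u(t)\le\big(6t\varphi(t)+\tfrac58\big)\big(1+4\varphi(t)/t\big)<0.92.$$
This completes Case 1.

**Case 2.** By Lemma 1(b), w.h.p. all but $o(\Lambda)$ nodes of $U$ are balanced. We show that w.h.p., for every maximizer of $y^\top Ay$, all but $o(\Lambda)$ nodes of $U$ satisfy (4). Lemma 5 then excludes every certificate, because $\ell\le(1-2p_0)\tau$. Let $S$ be the error set of a maximizer, and let $C_1=64/c$.

*Suppose first that $s\ge C_1\log d$.* Fix $i$, and let $T$ be a connected component of $S\setminus\{i\}$. Flipping $T$ cannot improve the score. Hence the signs $z_e$ on the edges of $\partial T$ that avoid $i$ sum to at most $|T|$.

There are at least $(cd-1)|T|$ such edges. For a fixed $T$, Hoeffding's inequality bounds the probability of this event by $e^{-cs|T|/16}\le d^{-4|T|}$. The event is independent of $v_i$.

Each node lies in at most $(ed)^k$ connected sets of size $k$. Given $i\in U$, the probability that any such $T$ comes within distance two of $i$ is therefore at most
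$$2d^2\sum_{k\ge1}(ed)^kd^{-4k}=o(1).$$
If none does, then $(A\mathbf 1_S)_i=0$ and $|(A\mathbf 1_S)_j|\le1$ for all $j\sim i$, so (4) holds. Markov's inequality gives the claim.

*Suppose next that $s\le C_1\log d$.* Put $\eta=e^{-s/(3C_1)}$ and $n_1=\lceil\Lambda\eta^{-1/4}\rceil=o(n)$. For fixed $\epsilon\in(0,\kappa)$, optimality and (3) give
$$0\ge z(\partial S)\ge\tfrac12\epsilon\theta d\,|S|-\sum_{i=1}^n(\epsilon\theta d-v_i)_+ .$$
By Lemma 1(c), the last sum has mean at most $\Lambda\tau e^{O(\epsilon s)}$. Taking $\epsilon$ small, we obtain w.h.p. $|S|\le n_1$ for every maximizer. Also $|U|\le n_1$ w.h.p.

Lemma 1(a) gives $\mathbb E\|G\mathbf 1_U\|^2=O(nd\beta+nd^2\beta^2)=O(\Lambda d^2\eta^3)$. Thus w.h.p.
$$\|G\mathbf 1_U\|\le\eta d\sqrt\Lambda,\qquad \mathbf 1_U^\top G\mathbf 1_S=O(\Lambda d\eta^{7/8}).$$

There are at most $(en/n_1)^{3n_1}$ pairs $(\sigma,T)$ with $\sigma\in\{0,\pm1\}^n$ and $|\operatorname{supp}\sigma|,|T|\le n_1$. By Hoeffding's inequality, w.h.p. all of them satisfy
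$$\sigma^\top W\mathbf 1_T\le4\sqrt{(|\sigma|^\top G\mathbf 1_T)\,n_1\log(en/n_1)}.$$
Take $T=S$, and let $\sigma$ be the sign of $A\mathbf 1_S$ on $U$ and zero elsewhere. Since $\log(en/n_1)=O(s)$,
$$\sum_{i\in U}|(A\mathbf 1_S)_i|=O\big(\Lambda s\tau(\eta^{7/8}+\eta^{5/16})\big)=o(\Lambda\tau).$$
Moreover,
$$\sum_{i\in U}\sum_{j\sim i}|(A\mathbf 1_S)_j|\le\|G\mathbf 1_U\|\,\|A\|\sqrt{n_1}=o(\Lambda\theta d^2).$$
These two bounds give (4) for all but $o(\Lambda)$ nodes of $U$.

**Case 3.** By Lemma 1(c), we can fix $\epsilon\in(0,\kappa)$ with $\mathbb P(v_i\le\epsilon\theta d)\le\beta^{0.99}=O(n^{-0.99})$. Let
$$B=\{i:v_i\le\epsilon\theta d\},\qquad R=[n]\setminus B.$$
If $s\ge3\log n$, then $B$ is empty w.h.p., and (3) proves both claims. Otherwise $s\asymp\log n$, and Hoeffding's inequality gives $\max_i|v_i|=O(\theta d)$ w.h.p.

We claim that w.h.p.
$$\max_{i\in B}d_B(i)=o(\tau),\qquad\max_jd_B(j)=o(\theta d),\qquad\|A_{RB}^\top A_{RB}-dI\|=o(d).\tag{5}$$

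- If $d\le n^{1/4}$, the expected number of pairs of $B$ within distance two is $O(nd^2n^{-1.98})=o(1)$, by Lemma 1(a). When there is no such pair, (5) is immediate.
- If $d>n^{1/4}$, then $\tau\ge n^{1/9}$, and $|B|\le n^{0.02}$ w.h.p. Hoeffding's inequality gives $|\langle a_i,a_j\rangle|=O(\sqrt{d\log n})$ for all $i\ne j$ w.h.p. Bounding the operator norm by row sums proves (5).

Fix $K>3(1+2/\delta)/\epsilon$, and split $B$ into $B_0=\{i:|v_i|\le K\tau\}$ and $B_1=B\setminus B_0$. By Lemma 1, $\mathbb E|B_0|=O(1)$, and w.h.p. every node of $B_0$ is balanced.

*Claim (b).* Let $y$ be certified with error set $S$, and let $T=S\setminus B$. Flipping $T$ cannot improve the score, so
$$z(\partial T)\le2\sum_{j\in T}d_B(j)=o(\theta d)|T|.$$
But (3) gives $z(\partial T)\ge(\epsilon-o(1))\theta d|T|$. Hence $S\subseteq B$.

By (5), every node of $B$ now satisfies (4). Lemma 5, applied on $B_0$, gives $\min_i|v_i|\ge(1-\delta)\tau$. On $B$ we have $y_i(Ay)_i\ge0$ and $(Ay)_i=v_i+o(\tau)$, so $y_i=\operatorname{sign}v_i$. On $R$ both signs equal $1$.

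*Claim (a).* Assume $\min_i|v_i|\ge(1+\delta)\tau$, and write $L=L(\hat y)$ and $M=L_{RR}$. Since $L\hat y=0$ and $\hat y_R=\mathbf 1$, it suffices to show that $L$ is positive definite on $\{x:x_R\perp\mathbf 1\}$. By (5),
$$L_{BB}\succeq\operatorname{Diag}(|v_B|)-o(\tau)I,\qquad\|M-L(\mathbf 1)_{RR}\|=o(\theta d).$$

Let $\Pi$ be the projection of $\mathbb R^R$ onto $\mathbf 1^\perp$. By (3), the operator $M'=\Pi M\Pi$ on $\mathbf 1^\perp$ is at least $\epsilon\theta d/2$. Define a seminorm by
$$N(b)^2=(\Pi b)^\top M'^{-1}\Pi b=\max_{x\perp\mathbf 1}\{2\langle b,x\rangle-x^\top Mx\}.$$
By (5), $N(A_{RB_1}x_{B_1})^2\le(3/\epsilon)\tau\|x_{B_1}\|^2$.

On $B_0$ we need the exact constant. For $i\in B_0$, let $b_i=(a_i)_R$, so that $\|a_i-b_i\|=o(\sqrt d)$ after extension by zero. From (2) and balance,
$$\sum_{j\sim i}(v_j-\theta d)^2=O(\theta d^{5/2})=o(\theta^2d^3),\qquad\|Aa_i\|\le\theta d^{5/4}+Cd=o(\theta d^{3/2}).$$
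It follows that $\|Mb_i-\theta d\,b_i\|=o(\theta d^{3/2})$. Also $\langle b_i,\mathbf 1\rangle=O(\tau)=o(\sqrt d)$.

Since $|B_0|$ is bounded in probability, (5) extends these estimates to the span of the $b_i$. Uniformly on that span,
$$\|Mb-\theta d\,b\|=o(\theta d\|b\|),\qquad\|b-\Pi b\|=o(\|b\|).$$
As $\|M\|=O(\theta d)$, we obtain $\|\theta d\,M'^{-1}\Pi b-\Pi b\|=o(\|b\|)$. Therefore $N(A_{RB_0}x_{B_0})^2\le(1+o(1))\tau\|x_{B_0}\|^2$.

Now use $N(b+b')^2\le(1+\delta/2)N(b)^2+(1+2/\delta)N(b')^2$. For $x_R\perp\mathbf 1$,
$$\begin{aligned}x^\top Lx&\ge x_B^\top L_{BB}x_B-N(A_{RB}x_B)^2\\&\ge\Big(\frac\delta2-o(1)\Big)\tau\|x_{B_0}\|^2+\Big(K-\frac{3(1+2/\delta)}\epsilon-o(1)\Big)\tau\|x_{B_1}\|^2.\end{aligned}$$
This is positive if $x_B\ne0$. If $x_B=0$, positivity follows from that of $M'$. ∎

We can now answer Problem 1. For $t>0$, set $\lambda_t=n\,\mathbb P(v_1<t)$ and $\nu_t=n\,\mathbb P(v_1\le-t)$. These binomial tails depend on the graph only through $n$ and $d$.

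**Theorem 2.** For every sequence of $c$-expanders and noise levels, the following hold.

(a) $\mathbb P(\mathcal C_{\ge1})\le4/27+o(1)$, and $\mathbb P(\mathcal C_{\ge k})\le3^{-k}+o(1)$ for each fixed $k$.

(b) If (1) has a rank-one solution w.h.p., then w.h.p. its unique solution is $y^*y^{*\top}$.

(c) Suppose that $\tau\to\infty$, or that $\tau$ stays bounded away from $d+2\mathbb Z$. Then, for each fixed $k\ge0$,
$$\mathbb P(\mathcal C_k)=e^{-\lambda_\tau}\frac{\nu_\tau^k}{k!}+o(1),\qquad\mathbb P(\mathcal C_{\ge1})=e^{\nu_\tau-\lambda_\tau}-e^{-\lambda_\tau}+o(1).$$

*Proof.* We use the same four cases. In Case 0, recovery is exact w.h.p. and $\lambda_\tau\to0$. In Cases 1 and 2, w.h.p. nothing is certified, and $\lambda_\tau-\nu_\tau\ge\mathbb E|U|\to\infty$. The claims follow in these cases, so consider Case 3 and fix $\delta<2p_0$.

Let $\mathcal D_k(t)$ be the event that $\min_i|v_i|\ge t$ and exactly $k$ signed degrees are negative. By Lemma 1(d), its probability is $e^{-\lambda_t}\nu_t^k/k!$, up to errors whose absolute sum over $k$ is $o(1)$. By Theorem 1, outside a single event of probability $o(1)$,
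$$\mathcal D_k((1+\delta)\tau)\subseteq\mathcal C_k\subseteq\mathcal D_k((1-\delta)\tau)\quad\text{for all }k.\tag{6}$$
Under the hypothesis of (c), and for small $\delta$, Lemma 1(c) shows that moving $t$ from $\tau$ to $(1\pm\delta)\tau$ changes $\lambda_t$ and $\nu_t$ by factors $1+O(\delta)+o(1)$. Letting $\delta\to0$ proves (c).

For (a), take $t=(1-\delta)\tau>1$. Let $m\ge2$ be the least integer with $m\ge t$ and $m\equiv d\pmod2$. Lemma 1(c) gives
$$\frac{\nu_t}{\lambda_t}=\frac{\mathbb P(v_1\le-m)}{\mathbb P(v_1\le m-2)}\sim\Big(\frac p{1-p}\Big)^{m-1}.\tag{7}$$
By Bernoulli's inequality and $\tau\le m/(1-\delta)$,
$$\Big(\frac{1-p}p\Big)^{m-1}=\Big(1+\frac2{\tau-1}\Big)^{m-1}\ge1+\frac{2(1-\delta)(m-1)}{m-1+\delta}\ge\frac{3-\delta}{1+\delta}.$$
If $\nu\le\rho\lambda$ with $0<\rho<1$, then $\sum_{j\ge k}e^{-\lambda}\nu^j/j!\le\rho^k$. Moreover,
$$e^{\nu-\lambda}-e^{-\lambda}\le\rho(1-\rho)^{(1-\rho)/\rho},\tag{8}$$
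with equality when $\nu=\rho\lambda=-\log(1-\rho)$. As $\delta\to0$ we may take $\rho\to1/3$, and the right side of (8) tends to $4/27$.

For (b), Theorem 1(b) shows that $U$ is empty w.h.p. By Lemma 1(d), this forces $\Lambda\asymp\mathbb E|U|\to0$. Then $\lambda_{2\tau}\to0$, and Theorem 1(a) gives exact recovery. ∎

**Remark 1.** On regular expanders, partial inference through a rank-one certificate thus succeeds w.h.p. only when exact inference does. This does not restrict estimators that round a solution of higher rank. The lower bound in Theorem 1 of Ke and Honorio (2023) points the other way, but it cannot hold as printed: it exceeds one on large complete graphs with fixed $p$ and a target of $n-1$ labels. We do not use it.

### 4.2 Second Stage: Choice of the Sign

By Theorem 2(a), w.h.p. every certified labeling has at most $n/4$ errors. The vector $w$ is independent of $A$, and its correlation with the better of the two signs has mean at least $(1-2q)n/2$. By Hoeffding's inequality, the second stage picks the other sign with probability at most $e^{-(1-2q)^2n/8}$. For fixed $q$, Theorem 2 therefore also describes the errors of the final output.

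## 5 Example Graphs for Certified Errors

On complete graphs, wrong certificates appear only in a narrow window of noise levels.

**Corollary 1 (Complete Graphs).** Let $\mathcal G$ be complete. If $(1-2p)^2n=2\log n-\log(4\pi\log n)+2x$ with $x$ fixed, then
$$\mathbb P(\mathcal C_k)\to\exp(-e^{1-x})\,\frac{e^{-k(1+x)}}{k!}.$$
Moreover, $\sup_p\mathbb P(\mathcal C_{\ge1})\to e^{-2}(1-e^{-2})^{e^2-1}$.

The extreme case of Theorem 2 has even logarithmic degree and noise just below $1/4$.

**Corollary 2 (Expander Graphs).** There are $\frac13$-expanders and noise levels $p_n\uparrow1/4$ for which $\mathbb P(\mathcal C_{\ge1})\to4/27$.

Unequal degrees change the answer, even when all degrees are comparable.

**Proposition 1 (Irregular Expanders).** Fix $p\in(0,1/2)$ and $\eta\in(0,1)$. There are graphs whose degrees and Cheeger constant are all $\Theta(\log n)$, on which w.h.p. (1) has a unique solution $yy^\top$ and $y$ has at least $n^{1-\eta}$ errors.

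## Appendix A: Proofs

**Proof of Lemma 1.** (a) Adjacent signed degrees are independent given $z_{ij}$. By exchangeability, $\mathbb P(z_{ij}=z\mid v_i=x)=(1+zx/d)/2$. Bayes' rule gives the formula.

(b) For distinct neighbors $j,j'$ of $i$,
$$\mathbb E[z_{ij}z_{ij'}\mid v_i=x]=\frac{x^2-d}{d(d-1)}\le\frac{x^2}{d^2}.$$
The entries of $G^2$ lie in $[0,d]$. Hence $\mathbb E[\|Ga_i\|^2\mid v_i=x]\le d^2+dx^2\le2d^2$, and Markov's inequality applies.

(c) The bounds on $\alpha$ and $\beta$ hold because $\theta\le1-2p_0$. We have
$$\mathbb P(v_i=x)=(1-\theta^2)^{d/2}e^{\alpha x}\cdot2^{-d}\binom d{(d+x)/2}.$$
The last factor is at most $\sqrt{2/(\pi d)}$, with asymptotic equality for $x=o(\sqrt d)$. Sum the geometric series, using $1-e^{-2\alpha}=2\theta/(1+\theta)$ and $\tau=o(\sqrt d)$.

(d) The claim is trivial if $\Lambda\to0$, so assume $\Lambda\asymp1$. Then $s\asymp\log n$. By (c), we may ignore nodes with $v_i<-\sqrt d$.

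Fix $k$ distinct nodes and values $|x_l|\le\sqrt d$. Let $\zeta$ be the signs on the edges among these nodes, and let $\zeta_l$ be the part of $\zeta$ at node $l$. Conditional independence and Bayes' rule give
$$\frac{\mathbb P(v_l=x_l\text{ for all }l)}{\prod_l\mathbb P(v_l=x_l)}=\sum_\zeta\frac{\prod_l\mathbb P(\zeta_l\mid v_l=x_l)}{\mathbb P(\zeta)}.$$
This ratio is $1$ if the nodes span no edge, and it is always $O_k(1)$. If $\theta\to0$, it is $1+o(1)$, since all laws on the right are asymptotically uniform. If $\theta$ is bounded below, then $d=O(\log n)$, and only a fraction $o(1)$ of the tuples span an edge. In either case the joint factorial moments agree asymptotically with those of independent Poisson variables. ∎

**Proof of Lemma 2.** Consider a symmetric matrix with independent centered entries bounded by $2$ and row variance sums at most $d$. Its norm exceeds $C\sqrt d+t$ with probability at most $ne^{-t^2/C}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Since $d\ge c\log n$, both claims about $\|W\|$ follow.

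For fixed $i$ and signs $\sigma_j$, the sum $\sum_{j\sim i}\sigma_j(v_j-\theta d)$ is linear in the centered edge signs, with squared coefficients summing to at most $2d^2$. It exceeds $Cd^{3/2}$ with probability at most $e^{-C^2d/4}$. A union bound over $n2^d$ choices proves (2).

For (3), let $T=\{j:v_j<(1-\kappa)\theta d\}$. By (2), $\max_id_T(i)=O(d/\sqrt s)=o(d)$, and hence $|T|=o(n)$. Write $x=x'+x''$, where $x''$ is the part on $T$. Then
$$\|Gx''\|^2\le d\max_id_T(i)\,\|x\|^2=o(d^2)\|x\|^2.$$
Either hypothesis on $x$ gives $\langle x',\mathbf 1\rangle^2/n\le\|x'\|^2/2+o(\|x\|^2)$. By Cheeger's inequality, the second largest eigenvalue of $G$ is at most $(1-c^2/2)d=(1-4\kappa)d$. Thus
$$x^\top Gx\le(1-2\kappa)d\|x'\|^2+o(d)\|x\|^2.$$
Substitute this into $L(\mathbf 1)=\operatorname{Diag}(v)-\theta G-W$, and use $\|W\|=o(\theta d)$. ∎

In the next two proofs, write $P=G/d$, $\bar W=W/\sqrt d$ and $\bar A=A/\sqrt d=\sqrt s\,P+\bar W$. Note that $\|P\|_F^2=n/d$.

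**Proof of Lemma 3.** Changing one edge changes $\max_yy^\top\bar Ay$ by at most $4/\sqrt d$. By the Efron–Stein inequality the variance is $O(n)$, so it suffices to bound the mean.

Replace the maximum by $K^{-1}\log\sum_y\exp(Ky^\top\bar Ay)$, at a cost of at most $n/K$. This function has third derivative $O(K^2)$ in each edge variable. By Lindeberg's argument, replacing the entries of $\bar W$ by Gaussians of the same variance changes the mean by $O(nK^2/\sqrt d)$. With $K\to\infty$ slowly, we may assume that $\bar W$ is Gaussian.

If $y$ and $y'$ differ on $T$, then $y^\top\bar Wy-y'^\top\bar Wy'$ has variance at most $16|\partial T|/d\le16|T|$. This is the variance of $2\langle\boldsymbol\xi,y-y'\rangle$ for a standard Gaussian vector $\boldsymbol\xi$. For Gaussian processes with equal means, larger increments give a larger expected maximum (Sudakov–Fernique; see Vitale, 2000). Hence
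$$\mathbb E\max_yy^\top\bar Ay\le\mathbb E\max_y\{r\,y^\top Py+2\langle\boldsymbol\xi,y\rangle\}+o(n).$$

Let $\mathcal B$ be the ball of radius $\sqrt n$ in the span of the eigenvectors of $P$ with eigenvalue at least $d^{-1/4}$. Its dimension is at most $n/\sqrt d$, and
$$y^\top Py\le\max_{x\in\mathcal B}\{2\langle x,y\rangle-\|x\|^2\}+nd^{-1/4}.$$
After maximizing over $y$, it remains to bound
$$\mathbb E\max_{x\in\mathcal B}\sum_i\big(2|rx_i+\xi_i|-rx_i^2\big).$$
The sum is $O(\sqrt n)$-Lipschitz in both $x$ and $\boldsymbol\xi$. For each fixed $\epsilon>0$, the ball has an $\epsilon\sqrt n$-net of size $e^{o(n)}$. Gaussian concentration therefore bounds the expectation by
$$n\max_{x\in\mathbb R}\{2\,\mathbb E|rx+\xi|-rx^2\}+o(n).$$
If $r>0$, a maximizer $x\ge0$ satisfies $x=\mu(rx)$. Put $t=rx$. Since $\mathbb E|t+\xi|=t\mu(t)+2\varphi(t)$, the maximum equals $u(t)$. If $r=0$, take $t=0$. ∎

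**Proof of Lemma 4.** For certified $y$, let $D=\operatorname{Diag}(v(y))/\sqrt d$. Then $D\succeq\bar A$, $\operatorname{tr}D=nH(y)$, and $\|D\|_F\le\|\bar A\|\sqrt n=O_{\mathbb P}(\sqrt n)$. Put $\xi_i=(\bar W\mathbf 1)_i$, $f_i=F(\xi_i)$ and $\omega=1-F^2$. Testing $D\succeq\bar A$ on $f$ gives
$$nH(y)\ge f^\top\bar Af+\sum_iD_{ii}\,\omega(\xi_i).\tag{9}$$

*The first term.* For an edge $ij$, let $F_\pm=\mathbb E[f_i\mid z_{ij}=\pm1]$. By the central limit theorem,
$$F_\pm\to\mathbb EF,\qquad\tfrac12\sqrt d\,(1-\theta^2)(F_+-F_-)=\mathbb E[\xi_if_i]\to\mathbb E[\xi F].$$
Since $f_i$ and $f_j$ are independent given $z_{ij}$,
$$\frac1n\mathbb Ef^\top\bar Af=\sqrt d\Big(\frac{1+\theta}2F_+^2-\frac{1-\theta}2F_-^2\Big)\to r(\mathbb EF)^2+2\,\mathbb EF\;\mathbb E[\xi F].$$
Changing the edge $ij$ changes $f^\top\bar Af$ by $O(d^{-1/2})(1+|(\bar Af)_i|+|(\bar Af)_j|)$. By Efron–Stein and Lemma 2, the variance is $O(n)$. In the same way, $n^{-1}\sum_i\omega(\xi_i)\to\mathbb E\omega(\xi)$ in probability.

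*The second term.* Define Chebyshev polynomials by $\chi_0=1$, $\chi_1=x$ and $\chi_{k+1}=x\chi_k-\chi_{k-1}$. Fix $K$, and put
$$Q=\sum_{k=0}^K\gamma^k\chi_k(\bar W),\qquad\Omega=\operatorname{Diag}(\omega(\xi_i)).$$
We claim that, up to error vectors of norm $o_{\mathbb P}(\sqrt n)$,
$$(Q\bar WQ)_{ii}=2\sum_{k=0}^{K-1}\gamma^{2k+1},\qquad(Q\Omega Q)_{ii}=\omega(\xi_i)+\mathbb E\omega(\xi)\sum_{k=1}^K\gamma^{2k}.\tag{10}$$

First let $\omega$ be a polynomial. The mean squared error at $i$ is then a fixed linear combination of expected sums of products of entries of $\bar W$. Each sum runs over the injective embeddings, rooted at $i$, of a fixed connected multigraph.

Suppose the multigraph has $l+1$ vertices and $m$ edges, counted with multiplicity. Its contribution is $O(d^{l-m/2})$, and it vanishes unless every edge is repeated. So only doubled trees survive, and each contributes $1+o(1)$ on every $d$-regular graph. We may therefore compute the limit on the infinite $d$-regular tree with independent uniform weights $\pm d^{-1/2}$.

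On this tree, let $N_k$ hold the products of weights along paths of length $k$. Then $\bar WN_1=N_2+I$, and $\bar WN_k=N_{k+1}+(1-1/d)N_{k-1}$ for $k\ge2$. Thus $Q=\sum_k(\gamma^k+O(1/d))N_k$, which gives the first formula. The second follows from the law of large numbers, since the variables $\xi_j$ on each sphere around $i$ are independent and identically distributed.

For general $\omega$, approximate it by a polynomial in Gaussian $L^2$, with corresponding matrix $\Omega'$. The $\xi_i$ converge in law to $\xi$ and have bounded moments of every order. Also $\|Q(\Omega-\Omega')Q\|_F\le\|Q\|^2\|\Omega-\Omega'\|_F$ and $\|Q\|=O_{\mathbb P}(1)$. This proves (10).

Since $\omega\ge0$, we have $\langle D-\bar A,Q\Omega Q\rangle\ge0$. The contribution of $P$ is negligible, because $|\langle P,Q\Omega Q\rangle|\le n\|Q\|^2/\sqrt d$. Insert (10) and let $K\to\infty$ to obtain
$$\frac1n\sum_iD_{ii}\,\omega(\xi_i)\ge\mathbb E\omega(\xi)\,\frac{2\gamma-\gamma^2H(y)}{1-\gamma^2}-o_{\mathbb P}(1).$$
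The error bounds do not depend on $y$. Together with (9), this proves the lemma. ∎

**Proof of Corollary 1.** In the stated window, $\tau\to\infty$, $\alpha\tau\to1$ and $\Lambda/\sqrt{2\pi}\to e^{-x}$. Lemma 1(c) gives $\lambda_\tau\to e^{1-x}$ and $\nu_\tau\to e^{-1-x}$, and Theorem 2(c) applies.

For arbitrary $p$, the proof of Theorem 2 shows that $\mathbb P(\mathcal C_{\ge1})$ stays bounded away from zero only in Case 3 with $\Lambda\asymp1$. There $s\asymp\log n$, so $\tau\to\infty$ and $\nu_\tau/\lambda_\tau\to e^{-2}$. Apply (8) with $\rho=e^{-2}$. A suitable $x$ gives equality. ∎

The last two proofs use the following fact. For even $d\asymp\log n$, all nontrivial eigenvalues of a uniformly random $d$-regular graph are $O(\sqrt d)$ w.h.p. (Cook et al., 2018). Such a graph has $|\partial S|\ge d|S|/3$ whenever $|S|\le n/2$.

**Proof of Corollary 2.** Fix $p<1/4$ close to $1/4$, and let $d\to\infty$ through even integers. Choose
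$$n=\lceil3\log(3/2)/\mathbb P(v_1\le0)\rceil.$$
By Lemma 1(c), $\log n\le d=O(\log n)$, so a $\frac13$-expander with these parameters exists. Here $1<\tau<2$. Thus $\lambda_\tau\to3\log(3/2)$, and (7) with $m=2$ gives $\nu_\tau/\lambda_\tau\to p/(1-p)$. As $p\uparrow1/4$, the limit in Theorem 2(c) tends to $(2/3)^2-(2/3)^3=4/27$. A diagonal sequence completes the proof. ∎

**Proof of Proposition 1.** Take a $d$-regular core on $N$ nodes with nontrivial eigenvalues $O(\sqrt d)$, where $d\sim C\log N$ and $C=C(p)$ is large. Let $k$ be odd with $k\sim\eta\log N/(2\log(1/p))$. Attach $\lfloor N/k\rfloor$ outer nodes to disjoint sets of $k$ core nodes. Then $n\sim N$.

Suppose a set $S$ has core part $S_c$, with $|S_c|\le N/2$, and outer part $S_o$. Then
$$|\partial S|\ge d|S_c|/3+k|S_o|-|S_c|\ge k|S|.$$
Every cut has a side of this form, so the Cheeger constant is at least $k$.

By Hoeffding's inequality, w.h.p. all signed degrees within the core are at least $\theta d/2$. By (2) and the eigenvalue bound, the signed Laplacian of the core is then at least $\theta d/4$ on $\mathbf 1^\perp$.

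Let $y$ equal $1$ on the core and $\operatorname{sign}v_i$ on the outer nodes. As $k$ is odd, the outer diagonal entries of $L(y)$ are at least $1$. For nonzero $x=(x_c,x_o)$ with $x_c\perp\mathbf 1$,
$$x^\top L(y)x\ge\|x_o\|^2-2\sqrt k\,\|x_o\|\|x_c\|+(\theta d/4-1)\|x_c\|^2>0,$$
because $\theta d/4-1>k$. Hence $yy^\top$ is the unique solution of (1).

The outer nodes are wrong independently, each with probability at least $p^k=N^{-\eta/2+o(1)}$. So w.h.p. the number of wrong nodes lies between $n^{1-\eta}$ and $n/2$. ∎
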